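\documentclass[a4paper, pra, aps, onecolumn, 11pt]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\pmb{\phi}}
\newcommand{\z}{\pmb{\zeta}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Barren plateaus imply anti-concentration of Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pauli observables on a barren plateau are known to anti-concentrate when the observables, the initial state or the circuit are sufficiently random. We remove this assumption. In every circuit made of Clifford gates and independent Pauli rotations, the fraction of Clifford points where two Pauli loss functions are both non-zero is at most $\sqrt{V_{P_1}V_{P_2}V_{P_1P_2}}$, where $V_P$ is the mean square of the loss. For unitary 2-designs on $n$ qubits this gives an overlap $O(2^{-3n/2})$, and we construct 2-designs with error $O(4^{-n})$ that attain it. Hence 2-designs enforce anti-concentration, but not the overlap $O(4^{-n})$ of independent regions, which answers a question of Nemkov. For $k$ observables the optimal exponent is $2-2^{1-k}$. We also bound the continuous overlap by $(V_{P_1}V_{P_2})^{5/8}$, and show that it can be of order $(3/8)^n$ or larger even in a 3-design.
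\end{abstract}
\maketitle

\section*{Introduction}
Variational quantum algorithms (VQAs) \cite{Cerezo2021} look for solutions by minimizing an expectation value over the angles of a quantum circuit. A major obstacle for them is posed by barren plateaus (BPs) \cite{McClean2018, Larocca2025}, landscapes in which the loss is appreciable only on an exponentially small set of angles. Starting the optimization inside this set may not help much. The loss is a sum of many Pauli terms, and if each term lives in its own small region, most points off the plateau optimize just one of them \cite{Nemkov2024}.

Nemkov \cite{Nemkov2025} called this effect anti-concentration of Pauli observables, and established it in statistical models with random Pauli observables, random stabilizer states, or circuits that sample the Clifford group uniformly. In these models each region has size about $2^{-n}$, while the average overlap of two regions is $O(4^{-n})$. The same work proved a continuous version for unitary 4-designs. It asked whether 2-designs, which already cause BPs, are enough, and reported inconclusive numerics. We are not aware of later progress on this question.

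In this paper we derive anti-concentration from the BP itself, for each individual circuit, state and pair of observables. The resulting overlap, $O(2^{-3n/2})$ for variances $O(2^{-n})$, is larger than in the statistical models. We show that this is unavoidable, since it is attained by 2-designs. We find the optimal exponent for any fixed number of observables as well. For the continuous overlap we likewise prove that it is exponentially smaller than the variance and need not be $O(4^{-n})$, although here our upper and lower exponents differ.

\section*{VQA}
We work with the Clifford+Pauli rotations (CPR) VQAs of \cite{Nemkov2025}. The initial state $\rho$ is a pure stabilizer state of $n$ qubits, and the circuit contains fixed Clifford gates and Pauli rotations with independent angles, uniform on $[0,2\pi]$. Commuting the Clifford gates to the end and absorbing them into the observables, we may write
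\begin{align}
U(\p)=R_m(\phi_m)\cdots R_1(\phi_1)\ ,\qquad R_j(\phi)=e^{-i\phi G_j/2}\ ,
\end{align}
with Pauli generators $G_j$. For a Pauli observable $P$ put
\begin{align}
L_P(\p)=\tr \rho\, U^\dagger(\p) P U(\p)\ ,\qquad V_P=\E_{\p}[L_P^2(\p)]\ .
\end{align}
A non-constant $L_P$ has zero mean, so $V_P$ is its variance. We say that $P$ has a BP if $V_P$ is exponentially small. This excludes the constants $L_P\equiv\pm1$.

Clifford points $\p_c$ are those where all angles are multiples of $\pi/2$. A trigonometric polynomial of degree at most three in each angle has the same average over the Clifford points as over all angles. In particular $V_P=\E_{\p_c}[L_P^2(\p_c)]$ \cite{Letcher2023, Nemkov2024}.

Label Hermitian Pauli operators $P_z$, up to sign, by vectors $z\in\F_2^{2n}$. Multiplication of operators becomes addition of labels, and the phase of $P_1P_2$ is ignored in $V_{P_1P_2}$. The symplectic product $\langle z,z'\rangle$ is $0$ for commuting and $1$ for anti-commuting operators, and $\perp$ refers to this product. Let $a_j$ be the label of $G_j$, and write a Clifford point as $\phi_j=\pi b_j/2+\pi c_j$ with independent uniform bits $b_j,c_j$. Then $U^\dagger P_zU=\pm P_{gz}$, where
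\begin{align}
g=T_{a_1}^{b_1}\cdots T_{a_m}^{b_m}\ ,\qquad T_az=z+\langle a,z\rangle a\ .
\end{align}
The transvections $T_a$ are involutions that preserve the symplectic product. If $S$ is the subspace of labels of the stabilizers of $\rho$, then $L^2_{P_z}(\p_c)$ is the indicator of the event $gz\in S$. Thus $V_z:=V_{P_z}=\Pr[gz\in S]$.

\section*{Anti-concentration of Pauli observables}
Following \cite{Nemkov2025}, we measure overlaps by the discrete and continuous correlators
\begin{align}
A_{P_1,\dots,P_k}=\E_{\p_c}\big[L^2_{P_1}\cdots L^2_{P_k}\big]\ ,\qquad A'_{P_1,P_2}=\E_{\p}\big[L^2_{P_1}L^2_{P_2}\big]\ .
\end{align}
The first is the fraction of Clifford points at which all $k$ loss functions are non-zero.

\subsection*{Discrete correlator}
Our basic result is the following. \emph{In any CPR VQA, if the labels of $P_1,\dots,P_k$ are linearly independent and span the space $W$, then}
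\begin{align}
A_{P_1,\dots,P_k}\le\prod_{w\in W\setminus0}V_w^{1/\nu}\ ,\qquad \nu=2^{k-1}\ . \label{main}
\end{align}
\emph{In particular, any two non-identity Pauli observables with different labels satisfy}
\begin{align}
A_{P_1,P_2}\le\sqrt{V_{P_1}V_{P_2}V_{P_1P_2}}\ . \label{pair}
\end{align}

The reason is that a single rotation moves at most half of the elements of $W$. The method of turning such a fact into a correlation inequality goes back to Carlen, Lieb and Loss \cite{Carlen2006}, and was formulated for general Markov semigroups in \cite{Barthe2011}. We apply it one gate at a time.

Let $g_{\le j}=T_{a_1}^{b_1}\cdots T_{a_j}^{b_j}$, and set $v_j(w)=\Pr[g_{\le j}w\in S]$ and $A_j(W)=\Pr[g_{\le j}W\subseteq S]$. We show by induction that
\begin{align}
A_j(W)\le\prod_{w\in W\setminus0}v_j(w)^{1/\nu} \label{induction}
\end{align}
for all $k$-dimensional subspaces $W$. For $j=0$ both sides are the indicator of $W\subseteq S$. For $j\ge1$ and $T=T_{a_j}$,
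\begin{align}
v_j(w)=\frac{v_{j-1}(w)+v_{j-1}(Tw)}2\ ,\qquad A_j(W)=\frac{A_{j-1}(W)+A_{j-1}(TW)}2\ .
\end{align}
If $a_j\in W^\perp$, neither side of \eqref{induction} changes. Otherwise $T$ fixes the hyperplane $W_0=W\cap a_j^\perp$ pointwise, and its complement $W_1=W\setminus W_0$ has exactly $\nu$ elements. The inductive hypothesis for $W$ and $TW$ gives
\begin{align}
A_j(W)\le\prod_{w\in W_0\setminus0}v_j(w)^{1/\nu}\times\frac12\Big[\prod_{w\in W_1}v_{j-1}(w)^{1/\nu}+\prod_{w\in W_1}v_{j-1}(Tw)^{1/\nu}\Big]\ .
\end{align}
By H\"older's inequality for $\nu$ functions on two points, the second factor is at most $\prod_{w\in W_1}v_j(w)^{1/\nu}$. This proves \eqref{induction}, and the case $j=m$ is \eqref{main}.

Consider now a full observable, which is a linear combination of $M$ distinct non-identity Pauli terms $P_i$. The fraction of Clifford points where some term is non-zero is at least $\max_iV_{P_i}$. If it is positive, summing \eqref{pair} over pairs yields
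\begin{align}
\Pr_{\p_c}[\text{at least two terms are non-zero}\mid\text{at least one is}]\le\binom M2\max_{i\ne j}\sqrt{V_{P_iP_j}}\ . \label{full}
\end{align}
So if $M=\text{poly}(n)$ and the pairwise products have BPs, of whatever origin, almost all Clifford points off the plateau carry a single term.

A condition on the products is needed. For instance, if $P_1P_2$ stabilizes $\rho$ and commutes with the circuit, then $L_{P_1}=L_{P_2}$. Equality in \eqref{pair} is also easy to reach. Split the qubits of $|0\rangle^{\otimes n}$ into three groups and apply one $X$ rotation to each qubit. Let $P_1$ be the product of $Z$ over the first and second groups, and $P_2$ over the first and third. Then both sides equal $2^{-n}$.

Note also that \eqref{pair} fails for general ensembles of stabilizer states. Non-identity Pauli operators can be split into $2^n+1$ maximal commuting classes \cite{Bandyopadhyay2002}. For a joint eigenstate of a random class, all $V_P$ equal $1/(2^n+1)$, and so does the overlap of two operators from the same class. The structure of independent rotations is therefore essential.

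\subsection*{Continuous correlator}
The continuous correlator is controlled by the variances too. \emph{In any CPR VQA, even with $\rho$ replaced by an arbitrary state,}
\begin{align}
A'_{P_1,P_2}\le(V_{P_1}V_{P_2})^{5/8}\ . \label{cont}
\end{align}
The trivial exponent is $1/2$. Like the $O(4^{-n})$ bound for 4-designs, \eqref{cont} also holds for $P_1=P_2$, so it does not by itself separate the regions of the two observables.

By the Cauchy--Schwarz inequality it suffices to prove $Q\le V^{5/4}$ for one loss function $L=L_P\not\equiv0$, where $Q=\E_{\p}[L^4]$ and $V=V_P$. We will sample the angles with weight $L^4$ and move them towards the uniform distribution one coordinate at a time, as in proofs of transportation inequalities \cite{Talagrand1996}. We then make the length of this move complex and interpolate between two estimates.

Extend $L$ to complex angles by $L(\z)=\tr P\,U(\z)\rho\,U(\z)^{-1}$. Shifting $\zeta_j$ by $\pi$ inserts $G_j$ into the circuit, and commuting it to the observable gives
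\begin{align}
L(\zeta_1,\dots,\zeta_j+\pi,\dots,\zeta_m)=\pm L(\zeta_1,\dots,\zeta_j,\pm\zeta_{j+1},\dots,\pm\zeta_m)\ , \label{sym}
\end{align}
with signs that do not depend on the angles.

Write $\oint$ for the average over $\theta\in[0,2\pi]$. Let $\mu$ be the distribution of real angles with density $L^4/Q$ relative to the uniform one. By \eqref{sym}, the conditional density of $\phi_j$ given the earlier angles has the form $p_j(2\phi_j)$, where $p_j(\theta)\ge0$ is a trigonometric polynomial of degree at most two with $\oint p_j=1$. The dependence on the earlier angles is left implicit. Any three equally spaced values of $p_j$ average to one, so $p_j\le3$. The chain rule for relative entropy reads
\begin{align}
4\,\E_\mu\log|L|-\log Q=\sum_j\E_\mu\oint p_j\log p_j\ . \label{chain}
\end{align}

Define periodic functions $u_j$ by $u_j'=p_j-1$ and $\oint u_j=0$, and put
\begin{align}
q_j=1+\frac{u_j'}3=\frac{p_j+2}3\ ,\qquad\kappa_j=\oint(p_j-1)^2\ ,\qquad\kappa=\sum_j\E_\mu\kappa_j\ .
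\end{align}
Since $\oint f(u_j)u_j'=0$ for continuous $f$, a function of $u_j$ has the same average with the weights $1$, $p_j$ and $q_j$. Hence for real $y$
\begin{align}
\oint p_ju_j=0\ ,\qquad\oint p_ju_j^2\le\kappa_j\ ,\qquad\oint q_je^{yu_j}\le e^{\kappa_jy^2/2}\ . \label{u}
\end{align}
The second relation is Wirtinger's inequality. The third follows from the Lebedev--Milin inequality \cite{Osgood1988}, which states that $\log\oint e^f\le\sum_{l\ge1}l|\hat f_l|^2$ for smooth real $f$ with zero mean and Fourier coefficients $\hat f_l$. Indeed, this sum is at most $\frac12\oint f'^2$.

For complex $t=x+iy$ let
\begin{align}
\zeta_j(t)=\phi_j+\frac t2u_j(2\phi_j)\ ,\qquad h(t)=\E_\mu\log|L(\z(t))|\in[-\infty,\infty)\ .
\end{align}
Note that $\zeta_j(t)$ depends only on $\phi_1,\dots,\phi_j$.

The first estimate uses $\|P\|=1$. In terms of the Hilbert--Schmidt norm,
\begin{align}
|L(\z(t))|\le\|U(\z(t))\sqrt\rho\|_2\,\|U(\z(\bar t))\sqrt\rho\|_2\ .
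\end{align}
We have $R_j(\zeta_j)^\dagger R_j(\zeta_j)=e^{sG_j}$ with $s=yu_j/2$. So gate $j$ multiplies the square of the first norm by $\cosh s+\gamma\sinh s$, where $\gamma\in[-1,1]$ is the expectation of $G_j$ in the normalized state before the gate. By Hoeffding's lemma the logarithm of this factor is at most $\gamma s+s^2/2$. As $\gamma$ depends only on the earlier angles, \eqref{u} bounds the conditional mean of the logarithm by $\kappa_jy^2/8$. The second norm is treated in the same way, and therefore
\begin{align}
h(x+iy)\le\kappa y^2/8\ . \label{left}
\end{align}

The second estimate uses the variance. Take $t=\frac13+iy$, and let $M_j$ be the uniform average of $|L(\zeta_1,\dots,\zeta_j,\cdot)|^2$ over real values of the remaining angles. Thus $M_0=V$ and $M_m=|L(\z)|^2$. Expand $L=f_0+f_+e^{i\zeta_j}+f_-e^{-i\zeta_j}$, and regard the coefficients as $L^2$ functions of the remaining angles. Then $M_{j-1}=\|f_0\|^2+\|f_+\|^2+\|f_-\|^2$. By \eqref{sym}, $M_j$ is $\pi$-periodic in $\zeta_j$, so the cross terms with $f_0$ drop out. With $\theta=2\phi_j$ this leaves
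\begin{align}
M_j=\|f_0\|^2+\|f_+\|^2e^{-yu_j}+\|f_-\|^2e^{yu_j}+\re\big(\lambda e^{i(\theta+u_j/3)}\big)\ ,
\end{align}
where $\lambda$ depends only on the earlier angles. The last term times $q_j$ is the derivative of a periodic function, so \eqref{u} gives $\oint q_jM_j\le M_{j-1}e^{\kappa_jy^2/2}$. By Jensen's inequality,
\begin{align}
\oint p_j\log M_j\le\oint p_j\log\frac{p_j}{q_j}+\log\oint q_jM_j\ .
\end{align}
Averaging over the earlier angles and iterating, we obtain
\begin{align}
2h(\tfrac13+iy)\le\log V+\sum_j\E_\mu\oint p_j\log\frac{p_j}{q_j}+\frac{\kappa y^2}2\ . \label{right}
\end{align}

To combine the estimates, let $\omega$ be the harmonic measure of the strip $-\frac59<x<\frac13$ seen from $t=0$. The function $L(\z(t))$ is entire in $t$, and is bounded by $e^{C|y|}$ uniformly in $\p$. For such functions $\log|L(\z(0))|\le\int\log|L(\z(t))|\,d\omega(t)$ \cite{Hirschman1953}, so $h(0)\le\int h\,d\omega$. The harmonic polynomials $x$, $x^2-y^2$ and $x^3-3xy^2$ have zero mean under $\omega$. These three relations show that the right edge has measure $5/8$, and that $\int y^2d\omega$ equals $65/648$ on the right edge and $55/648$ on the left. Use \eqref{left} on the left edge and \eqref{right} on the right. The coefficient of $\kappa$ in the bound on $4h(0)$ is then $\frac{65}{648}+\frac12\cdot\frac{55}{648}=\frac{185}{1296}<\frac17$. Together with \eqref{chain} and $\oint(p_j-1)=0$, this gives
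\begin{align}
\log Q-\tfrac54\log V&\le-\sum_j\E_\mu\oint F(p_j)\ ,\\
F(p)&=\frac54p\log\frac{p+2}3-\frac14p\log p-\frac{p-1}6-\frac{(p-1)^2}7\ .
\end{align}

It remains to check that $F\ge0$ on $[0,3]$. We have $F(1)=F'(1)=0$, $F(0)=1/42$, $F(3)>0.18$, and
\begin{align}
28p(p+2)^2F''(p)=-8p^3-4p^2+80p-28\ .
\end{align}
This cubic is concave for $p\ge0$ and positive at $p=1$. Hence $F$ is convex on an interval around $p=1$, and is non-negative there. On each of the two remaining intervals it is concave with non-negative end values. This proves \eqref{cont}.

\section*{Expressivity}
We call a circuit a $t$-design with error $\epsilon$ if the channel $\Phi_t(\tau)=\E_{\p}[U^{\otimes t}\tau\,U^{\dagger\otimes t}]$ is within $\epsilon$ of its Haar counterpart in the diamond norm. For $t\ge2$ and $P\neq I$ this implies $|V_P-1/(2^n+1)|\le\epsilon$. Some error must be allowed, because in a CPR VQA the number $V_P$ is a dyadic rational. By \eqref{main} and \eqref{cont}, \emph{every CPR 2-design with error $O(2^{-n})$ satisfies}
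\begin{align}
A_{P_1,\dots,P_k}=O\big(2^{-(2-2^{1-k})n}\big)\ ,\qquad A'_{P_1,P_2}=O\big(2^{-5n/4}\big) \label{upper}
\end{align}
\emph{for all observables with independent labels.} For $k\geq2$ both quantities are exponentially smaller than the variances.

Higher designs with error $O(4^{-n})$ give overlaps $O(4^{-n})$. For $A'$ a 4-design suffices \cite{Nemkov2025}. For $A_{P_1,P_2}$ a 3-design suffices, in line with the relation between 3-designs and mixing of Pauli pairs \cite{Webb2016, Zhu2017}. Indeed, $A_{P_1,P_2}$ vanishes for anti-commuting observables. For commuting ones $L_{P_1}^2L_{P_2}^2=L_{P_1}L_{P_2}L_{P_1P_2}$ at Clifford points, and the Haar value of this third moment is $2/[(2^n+1)(2^n+2)]$.

We now show that neither design order can be lowered, and that the first bound in \eqref{upper} is optimal. \emph{For every fixed $k\ge2$ and all large $n$ there is a CPR VQA with $O(n^4)$ rotations, which is a 2-design with error $O(4^{-n})$ and has}
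\begin{align}
A_{X_1,\dots,X_k}=\Theta\big(2^{-(2-2^{1-k})n}\big)\ . \label{lower}
\end{align}
\emph{There is also a CPR VQA with $O(n^4)$ rotations, which is a 3-design with error $O(4^{-n})$ and has}
\begin{align}
A'_{X_1,Y_1}\ge10^{-3}\,(3/8)^n\ . \label{lower cont}
\end{align}
Both come from one construction, and the second corresponds to $k=1$. Implied constants may depend on $k$. Designs have been built from randomly chosen transvections and Pauli rotations in \cite{Tan2020, Haah2024}. Here the generators are instead chosen to mix each observable while moving the whole set as rarely as possible.

\subsection*{Building blocks}
The first block is a \emph{commuting layer}. Let $\Delta$ be a subspace of mutually commuting labels with basis $e_i$. The layer has one rotation for each $e_i$ and one for each $e_i+e_j$ with $i<j$. Their effects add up to
\begin{align}
z\mapsto z+\sum_{i,j}B_{ij}\langle e_j,z\rangle e_i\ , \label{layer}
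\end{align}
where a generator with coordinate vector $v$ contributes $vv^T$ to $B$ when its bit is one. These matrices form a basis of the symmetric binary matrices, so $B$ is a uniformly random symmetric matrix. Such a matrix sends any non-zero vector to a uniform one. Thus the layer makes any $z\notin\Delta^\perp$ uniform on $z+\Delta$.

The second block is a \emph{mixer}. For a subspace $H$, let $\Gamma_H$ be the group of symplectic maps that fix $H$ pointwise. A mixer for $H$ is a sequence of $O(n^4)$ rotations with generators in $H^\perp$, whose map $g$ is within $4^{-n}$ of uniform on $\Gamma_H$ in the $\ell^1$ distance. Its existence follows from two standard arguments \cite{Koenig2014, Diaconis1993}.

First, let $z,z'\notin H$ and $z+z'\in H^\perp$. If $\langle z,z'\rangle=1$, then $T_{z+z'}z'=z$. Otherwise pick $a\in H^\perp$ with $\langle a,z\rangle=\langle a,z'\rangle=1$, which is possible since $H^\perp$ is not a union of two proper subspaces. Then $T_{z+z'+a}T_az'=z$. It follows that the orbits of $\Gamma_H$ are the points of $H$ and the non-empty sets $(z+H^\perp)\setminus H$. Next, take any non-identity $\gamma\in\Gamma_H$ and apply the same argument to its fixed space, with $z'=\gamma z\ne z$. Multiplying $\gamma$ by at most two transvections enlarges the fixed space. So every element of $\Gamma_H$ is a product of at most $4n$ transvections $T_a$ with $a\in H^\perp$.

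Second, let $f$ be the difference between the current distribution on $\Gamma_H$ and the uniform one. The translates of $f$ sum to zero, so $\|f-\gamma f\|_2^2\ge2\|f\|_2^2$ for some $\gamma$. By the triangle inequality one of the transvections has $\|f-T_af\|_2^2\ge2\|f\|_2^2/(4n)^2$. Adding that rotation replaces $f$ by $(f+T_af)/2$, which multiplies $\|f\|_2^2$ by at most $1-1/(32n^2)$. Since $|\Gamma_H|\le2^{4n^2}$, after $O(n^4)$ such steps $\|f\|_1\le4^{-n}$.

\subsection*{Circuit}
Take $k\ge1$ control qubits and $d=n-k$ data qubits, in the state $|+\rangle^{\otimes k}|0\rangle^{\otimes d}$. Let $W$ be spanned by the labels of $X_1,\dots,X_k$, and $N$ by those of $Z_1,\dots,Z_k$. Put $r=\lceil d/\nu\rceil$, where again $\nu=2^{k-1}$.

For each non-zero $\ell\in\F_2^k$ we need a list $D_\ell$ of $r$ vectors in $\F_2^d$, such that any $\nu$ of the lists together span $\F_2^d$. For $k=1$ take the standard basis. For $k\ge2$ and $r\ge k$, choose distinct $\alpha_\ell\in\F_{2^r}$ and consider the lines in $\F_{2^r}^\nu$ spanned by $(1,\alpha_\ell,\dots,\alpha_\ell^{\nu-1})$. Any $\nu$ of them span the whole space, by the Vandermonde determinant. Let $D_\ell$ be the image of a binary basis of the $\ell$-th line under a fixed $\F_2$-linear surjection onto $\F_2^d$.

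The circuit has five stages, listed in the order in which they act on an observable:
\begin{enumerate}
\item a mixer for $W$;
\item the commuting layer for the span of $X_iX_{k+i}$ and $Z_iZ_{k+i}$, $i\le k$;
\item a mixer for the space of all labels supported on the controls;
\item rotations with generators $Z^\ell\otimes X^v$ (controls $\otimes$ data), for all $\ell\ne0$ and $v\in D_\ell$;
\item the commuting layer for the span of $Z_1,\dots,Z_n$.
\end{enumerate}

\subsection*{Design property}
For $t\le3$ the channel $\Phi_t$ can be computed at Clifford points. Fix the bits $b_j$ and commute the factors $G_j^{c_j}$ to the input of the circuit. Each label $a_j$ changes by a combination of earlier ones, so the span of the labels is preserved. The generators of stages 2, 4 and 5 span all labels, and hence the resulting Pauli factor is uniform. Given $g$, the unitary $U(\p_c)$ is therefore uniform, up to phase, among the Clifford operators that induce $g$.

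It follows that $\Phi_t$ is a mixture of fixed channels, weighted by the distribution of $g$. A uniform $g$ gives the Haar channel \cite{Webb2016, Zhu2017}. At the cost of an error $O(4^{-n})$ we may also treat both mixers as exactly uniform, which we do in this subsection.

Let us follow a label $w\in W\setminus0$. Stage 1 fixes it. Stage 2 adds the same uniform $k$-qubit label to the controls and to the first $k$ data qubits. The control part is now uniform. Denote its $X$ component by $\sigma\in\F_2^k$, and note that the later stages conserve $\sigma$.

If $\sigma=0$, the added label was non-zero, so the data part is non-zero. Stage 3 makes it uniform among non-zero data labels, and the whole label becomes uniform on $N^\perp\setminus N$. Stages 4 and 5 permute this set, since their generators lie in $N^\perp$.

Now fix $\sigma\ne0$. After stage 3 all non-zero data labels are equally likely. The distribution of the data part is thus an affine combination of the point mass at zero and the uniform distribution on all data labels. A transvection of stage 4 acts on the $X$ and $Z$ components of the data as
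\begin{align}
(\xi,\eta)\mapsto\big(\xi+(\ell\cdot\sigma+v\cdot\eta)v,\ \eta\big)\ .
\end{align}
This is a bijection, so it preserves the uniform distribution. Starting from zero, $\xi$ becomes a uniformly random combination of the vectors in the $\nu$ lists with $\ell\cdot\sigma=1$. In both cases $\xi$ ends up uniform. As the label has a non-zero $X$ component, stage 5 then makes its entire $Z$ component uniform.

Altogether, $gw$ takes each value outside $N^\perp$ with probability $4^{-n}$, and each value in $N^\perp\setminus N$ with probability $1/(4^n-4^k)$. Let $\varepsilon_w$ be the difference between this distribution and the uniform one on non-zero labels, and set $\varepsilon_0=0$. Then
\begin{align}
\|\varepsilon_w\|_1=O(4^{-n})\ ,\qquad w\in W\ . \label{mix}
\end{align}

For $k=1$, stage 1 makes $g$ uniform conditionally on $gw$, as in the subgroup algorithm \cite{Diaconis1987}. By \eqref{mix}, $g$ is within $O(4^{-n})$ of uniform, and the circuit is a 3-design with this error.

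For $k\ge2$ we need a quantitative form of the fact that Pauli mixing gives a 2-design \cite{Cleve2016}. With $K(z,z')=\Pr[gz=z']$, the uniform Pauli factor gives
\begin{align}
\Phi_2(\tau)=4^{-n}\sum_{z,z'}K(z,z')\tr[(P_{z'}\otimes P_{z'})\tau]\,P_z\otimes P_z\ .
\end{align}
Write $K=\Pi K'$, where $\Pi$ describes stage 1 and $K'$ the other stages. The matrix $K_0$ of a uniform $g$ obeys $\Pi K_0=K_0$, so $K-K_0=\Pi(K'-K_0)$.

The matrix $\Pi$ is the orthogonal projector onto functions that are constant on the orbits of $\Gamma_W$. By our description of the orbits, these functions are spanned by the point masses $\delta_w$ and the normalized characters $\chi_w(z)=2^{-n}(-1)^{\langle w,z\rangle}$, with $w\in W$. Call these $2^{k+1}$ vectors $f_i$. Their Gram matrix is $I+O(2^{-n})$, so $\Pi=\sum_{i,j}\beta_{ij}f_if_j^T$ with $\beta_{ij}=O(1)$. Hence
\begin{align}
K-K_0=\sum_{i,j}\beta_{ij}f_i\tilde f_j^T\ ,\qquad \tilde f_j=(K'-K_0)^Tf_j\ .
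\end{align}
A symplectic map $g$ carries $\delta_w$ to $\delta_{gw}$ and $\chi_w$ to $\chi_{gw}$. So each $\tilde f_j$ equals either $\sum_z\varepsilon_w(z)\delta_z$ or $\sum_z\varepsilon_w(z)\chi_z$.

Put $J(f)=\sum_zf(z)P_z\otimes P_z$. Both $J(\delta_z)=P_z\otimes P_z$ and $J(\chi_z)=(P_z\otimes I)\,\text{SWAP}\,(P_z\otimes I)$ are unitary. Therefore $4^{-n}J(f_i)$ has trace norm one, and $J(\tilde f_j)$ has operator norm $O(4^{-n})$ by \eqref{mix}. The difference between $\Phi_2$ and the Haar channel is
\begin{align}
\tau\mapsto\sum_{i,j}\beta_{ij}\tr[J(\tilde f_j)\tau]\,4^{-n}J(f_i)\ ,
\end{align}
so its diamond norm is $O(4^{-n})$, as claimed.

\subsection*{Overlaps}
We return to the actual circuit with finite mixers. Both mixers fix $W$ pointwise, because their generators commute with it. Suppose that all bits $b_j$ of stages 2 and 4 vanish, and that the $k\times k$ control block of the matrix $B$ in \eqref{layer} vanishes for stage 5. Then each of $X_1,\dots,X_k$ only acquires $Z$ factors on the data, and its label stays in $S$. Counting the constrained bits, we get
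\begin{align}
A_{X_1,\dots,X_k}\ge2^{-k(2k+1)}\,2^{-(2^k-1)r}\,2^{-k(k+1)/2}\ .
\end{align}
Since $(2^k-1)r=(2-2^{1-k})n+O(1)$, this and \eqref{upper} prove \eqref{lower}.

For the continuous correlator take $k=1$ and $L=L_{X_1}$. If the three angles of stage 2 are set to zero, $X_1$ passes unchanged through stages 1--3. On the initial state, stage 5 acts up to a phase as a $Z_1$ rotation by a uniform angle $\alpha$. Stage 4 has generators $Z_1X_j$ with angles that we denote by $\theta_j$, $j=2,\dots,n$. Expanding the data in the $X$ basis gives an average over independent signs,
\begin{align}
L=\E_\pm\cos\Big(\alpha+\sum_j\pm\theta_j\Big)=\cos\alpha\prod_{j=2}^n\cos\theta_j\ .
\end{align}
The fourth moment of this function is $(3/8)^n$. A non-negative trigonometric polynomial of degree at most four never exceeds five times its mean. Restoring the three angles, we thus have $\E_{\p}[L^4]\ge5^{-3}(3/8)^n$.

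Finally, add one $Z_1$ rotation just before the measurement, which does not increase the design error. It rotates the vector $(L_{X_1},L_{Y_1})$ by a uniform angle. The average of the new $L_{X_1}^2L_{Y_1}^2$ over this angle is $(L_{X_1}^2+L_{Y_1}^2)^2/8\ge L^4/8$. This proves \eqref{lower cont}.

\section*{Conclusion}
We have shown that in CPR VQAs anti-concentration of Pauli observables follows from BPs alone. Once the products of the terms in the loss have BPs, almost every Clifford point off the plateau carries a single term. Any variance bound for a particular ansatz can be inserted into \eqref{main}, \eqref{full} and \eqref{cont}, with no need to analyze its higher moments.

For the question raised in \cite{Nemkov2025} this has two consequences. Stopping at a 2-design cannot avoid anti-concentration. Nevertheless, the gap between 2-designs and higher designs is real: the largest discrete overlap of two observables is of order $2^{-3n/2}$, and any fixed number of observables can be non-zero together on more than a $4^{-n}$ fraction of the Clifford points. Our examples are tailored to the observables, and we do not know whether a hardware-efficient circuit can behave in this way. The optimal decay exponent of the continuous correlator in CPR 2-designs and 3-designs also remains open. We have placed it between $5/4$ and $\log_2(8/3)\approx1.415$.

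\end{document}
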